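# How Many Labels Reveal the Trolls: Optimal Active Link Classification on Every Signed Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many edge signs of a directed network must be queried to predict the others with at most $(1+\varepsilon)\Psi$ expected mistakes, where $\Psi$ is the label irregularity of Le Falher and Vitale. We determine this number up to absolute constants for every graph and every $\varepsilon\in[0,1]$, for both non-adaptive and adaptive queries. We also obtain the exact leading terms, with explicit remainders. The non-adaptive leading term is a sum over nodes, and the adaptive one is a maximum over sets of nodes. In particular, the excess over $\Psi$ in earlier bounds can be removed entirely. When $W=\sum_i d_{\rm out}(i)^{2/3}$ is much larger than the number of nodes, this takes $(0.487\ldots+o(1))W$ non-adaptive or $(0.410\ldots+o(1))W$ adaptive queries, and both constants are optimal. On some graphs, adaptivity lowers the cost per node from $\Theta(\varepsilon^{-2})$ to $\Theta(\log(1/\varepsilon))$.

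## 1 Introduction

A link in a social network may express trust or hostility, and learning its sign usually costs more than learning that it exists. One useful regularity is that people are consistent: most users send mainly positive links, while trolls send mainly negative ones.

Le Falher and Vitale [1] measure departures from this pattern by $\Psi$, the number of edges that disagree with the majority sign of their source. Their algorithm ALCLOG samples logarithmically many outgoing edges of each node and takes a vote. Their main theorem states that it makes
$$\Psi+O\Big(\Psi\big/\sqrt{\log(4\overline\Psi_0+1)}\Big)$$
expected mistakes, using $O(|V|\log(|E|/|V|+1))$ queries when $|E|=\Omega(|V|)$. Here $\overline\Psi_0$ is the mean irregularity of the irregular nodes. Their lower bound for $Q$ queries is $\Psi(1-Q/|E|)-1$, so it leaves open whether any excess over $\Psi$ is necessary.

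We determine the optimal tradeoff between queries and relative excess on each graph. In the non-adaptive model of [1], voting with suitable sample sizes is optimal, including the leading constant. The adaptive problem is harder because the nodes share one budget, which must never be exceeded. We solve it by directing queries to the nodes whose vote margin is smallest relative to the cube root of their degree. Finally, we give an order-optimal non-adaptive method that competes with the better of the two features of [1], trollness and unpleasantness.

## 2 Related Work

The follow-up paper [2] treats a generative model in the batch setting. It also gives an online algorithm competing with $\min(\Psi_{\rm out},\Psi_{\rm in})$, which eventually sees every label.

The strongest earlier bound we know for our problem comes from social choice. Meir, Sandomirskiy and Tennenholtz [3] prove that the vote of $k$ random members of a population has approximation ratio $1+\Theta(1/\sqrt k)$, with upper bound $1+3.64/\sqrt k$. They show that this rule is optimal within a family of committee rules, and that a price per vote leads to a two-thirds power law for the committee size. Applied at each node, their bound already yields $O(|V|/\varepsilon^2)$ queries, so that rate is not our contribution. Allocation by two-thirds powers, and the Gaussian constant $0.17$ (our $\alpha/2$), also appear in non-adaptive experimental design with additive regret [4].

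Our adaptive method is built from Wald's sequential test [5]. Its minimax properties for a single Gaussian decision, with a cost on *expected* sample size, were studied by DeGroot [6] and Adusumilli [7]. The latter finds a saving of about 40% over fixed samples. Our constant $\beta$ and Lemma 3 express the same saddle point. Index rules for estimating many signs are studied in thresholding bandits [8]. What we add is a matching analysis for arbitrary degrees, a hard shared budget, and a purely multiplicative guarantee on every labeling.

The two-feature method uses the forest decomposition of Nagamochi and Ibaraki [9]. Sampling by forest index is an idea from cut sparsification [10].

## 3 Preliminaries and basic notation

The learner knows a directed graph $G=(V,E)$ with $E\neq\emptyset$. A labeling $y\in\{-1,+1\}^E$ is fixed in advance. The learner queries some labels and predicts the rest. As in [1], $m$ counts mistakes on unqueried edges. A learner is *non-adaptive* if it chooses all queries before seeing any answer. Learners may randomize, but query budgets must hold on every run.

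Write $d_i=d_{\rm out}(i)$. Sums and sets of nodes range over the $n$ nodes with $d_i\ge1$. Let $\psi_i$ be the number of edges leaving $i$ that carry its minority sign, with ties resolved arbitrarily. Put
$$p_i=\psi_i/d_i,\qquad \mu_i=1-2p_i,\qquad \Psi=\Psi_{\rm out}=\sum_i\psi_i .$$
Incoming edges define $\Psi_{\rm in}$ in the same way. A *draw* at $i$ is the label of a uniformly random outgoing edge, sampled with replacement.

Fix $\varepsilon\in[0,1]$, with $1/0=\infty$. Let $h(d)=\min\{\varepsilon^{-2},d^{2/3}\}$, $h_i=h(d_i)$ and $h_{\max}=\max_i h_i$. Checking the two cases of the minimum gives, for $d\geq1$,
$$h(d)^{-1/2}\le\varepsilon+h(d)/d,\qquad h(d)^{-3/2}\le \varepsilon+1/d. \tag{1}$$
Logarithms are natural, and $\Phi$ is the standard normal distribution function. Implied constants are absolute unless subscripted.

## 4 Link classification algorithms

### 4.1 Non-adaptive prediction with one feature

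VOTE takes an odd integer $k_i$ for each node. If $k_i>d_i$, it queries every edge leaving $i$. Otherwise it queries $k_i$ of them uniformly without replacement and predicts their majority on the rest. This is the voting rule of [1, 3], and our task is to choose the $k_i$.

### 4.2 Adaptive prediction with one feature

RACE has a small parameter $\delta>0$. With $\Gamma_{\max}$ as defined in Section 5.1, set
$$s_i=\big\lceil 8\delta^{-2}\log(4h_i^{3/2}/\delta)\big\rceil,\qquad B_i=\big\lceil\delta^{-2}\sqrt{h_i}\big\rceil,\qquad B=\max_iB_i,$$
$$q=\big\lceil(1+50\delta)\Gamma_{\max}+8\delta^{-2}n+8\delta^{-4}B^2\big\rceil .$$
Nodes with $d_i\le(32/\delta^5)^3$ are queried completely. The other nodes pass through four phases. Each phase uses fresh draws, and ties in votes are broken by a fair coin.

1. **Screening.** Make $s_i$ draws at $i$. If their sum exceeds $\delta s_i$ in absolute value, predict its sign. Let $A$ be the set of nodes left undecided.
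2. **Reserve.** At each $i\in A$, make $\lceil\delta q\,d_i^{2/3}/\sum_{j\in A}d_j^{2/3}\rceil$ draws. Call their sum $R_i$.
3. **Race.** Keep a running sum $S_i$ for each $i\in A$, initially zero. For $1\le b\le B_i$, task $(i,b)$ is to draw at $i$ until $|S_i|=b$. Execute the tasks in nondecreasing order of $(b-1)/d_i^{1/3}$, until all are finished or this phase has made $q$ draws. The node of the first unfinished task, if there is one, is *interrupted*.
4. **Prediction.** At an interrupted node $i$, predict the majority of $B_i^2$ new draws. At every other $i\in A$, predict the sign of $R_i+S_i$.

### 4.3 Combining trollness and unpleasantness

VOTE$(t,u)$ selects the queries of VOTE once for outgoing and once for incoming edges, with the sample sizes of Theorem 2. Form the undirected bipartite graph $G'$ with an edge $\{i_{\rm out},j_{\rm in}\}$ for each unselected edge $i\to j$. The two predictors will disagree on a cut of $G'$. We must sample this cut before knowing which one it is.

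To *pack* a list of edges, put each in turn into the first of the forests $F_1,F_2,\dots$ in which it closes no cycle. Let $r_e$ be the index of the forest receiving $e$ when $G'$ is packed in a fixed order. Call $e$ *light* if $r_e\le\varepsilon^{-3}$, and *heavy* otherwise. Give the edges independent uniform priorities $\xi_e\in[0,1]$, and put
$$H=\sum_{i\in V}\big(h(d_{\rm out}(i))+h(d_{\rm in}(i))\big).$$
Select three more sets of edges:

1. the light edges with $\xi_e\le100r_e^{-1/3}$, or none of them if there are more than $300H$;
2. the first $\lceil18\varepsilon^{-2}\rceil$ forests obtained by packing the heavy edges, if any, by increasing priority;
3. the first forest obtained by packing $G'$ in an independent, uniformly random order.

Now observe all selected labels. Where the two predictors agree, follow them. Suppose their disagreement set $\mathcal C$ is nonempty. Let $k$ be the least odd integer with $k\ge16h(|\mathcal C|)$, and let $J$ consist of the $\min(k,|\mathcal C|)$ edges of $\mathcal C$ with lowest priority. If all of $J$ was queried, follow the predictor that does better on $J$. Otherwise follow the one that is correct on the first edge of $\mathcal C$ in the order of step 3.

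## 5 Link classification analysis

### 5.1 Complexity measures

Let $Q_{\rm na}(G,\varepsilon)$ and $Q_{\rm ad}(G,\varepsilon)$ be the smallest non-adaptive and adaptive budgets with which a learner can guarantee
$$\mathbb E m\le(1+\varepsilon)\Psi(y)\quad\text{for every }y. \tag{2}$$
Two constants govern them:
$$\alpha=\max_{z>0}2z\Phi(-z)\approx0.340,\qquad \beta=\max_{z>0}(1-\tanh z)\sqrt{z\tanh z}\approx0.263 .$$
For a nonempty set of nodes $A$, put $D_A=\sum_{i\in A}d_i$ and $W_A=\sum_{i\in A}d_i^{2/3}$. For $\rho\in\{\alpha,\beta\}$, let $\kappa_\rho(A)$ be the unique positive solution of
$$\rho\,W_A^{3/2}/\sqrt\kappa=\kappa+\varepsilon D_A. \tag{3}$$
Informally, (3) balances the loss from wrong votes against the mistakes avoided on queried edges and the permitted excess. Define
$$\Gamma_{\rm sum}=\sum_i\kappa_\alpha(\{i\}),\qquad \Gamma_{\max}=\max_A\kappa_\beta(A),\qquad \Lambda=\sum_i\log(2h_i).$$
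Comparing the two terms on the right of (3) gives
$$\kappa_\rho(A)=\Theta\big(\min\{W_A,\ W_A^3/(\varepsilon D_A)^2\}\big). \tag{4}$$
Thus $\kappa_\rho(\{i\})=\Theta(h_i)$ and $h_{\max}=O(\Gamma_{\max})$.

One can compute $\Gamma_{\max}$ by sorting the degrees. Indeed, $\kappa_\beta(A)\ge\kappa$ means $\beta W_A^{3/2}-\varepsilon\sqrt\kappa D_A\ge\kappa^{3/2}$. Replacing $W^{3/2}$ by its tangent at an optimal set gives a lower bound that is additive over nodes. This bound is maximized by all nodes up to some degree threshold, so that set is optimal too.

### 5.2 Active setting

We start with lower bounds, which hold for arbitrary query and prediction rules. All proofs are in Appendix A.

**Theorem 1.** *For every $G$ and $\varepsilon\in[0,1]$:*

*(a) $Q_{\rm na}\ge\Gamma_{\rm sum}-O(\sqrt{n\Gamma_{\rm sum}})$ and $Q_{\rm na}=\Omega(\Gamma_{\rm sum})$.*

*(b) $Q_{\rm ad}\ge\Gamma_{\max}-4\sqrt{n\Gamma_{\max}}$ and $Q_{\rm ad}=\Omega(\Gamma_{\max}+\Lambda)$.*

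VOTE matches the first bound.

**Theorem 2.** *There are numbers $\gamma_k\le1/\sqrt k$, with $\gamma_k=\alpha/\sqrt k+O(1/k)$, such that on every graph and labeling VOTE satisfies*
$$\mathbb Em\le\sum_{i:\,k_i\le d_i}\psi_i\Big(1+\gamma_{k_i}-\frac{k_i-\sqrt{k_i}}{d_i}\Big).$$
*For suitable $k_i=\kappa_\alpha(\{i\})+O(\sqrt{h_i})$, it guarantees (2) with $\Gamma_{\rm sum}+O(\sqrt{n\Gamma_{\rm sum}})$ queries.*

RACE matches the second.

**Theorem 3.** *For every $G$, every $\varepsilon\in[0,1]$ and every $\delta>0$ below an absolute constant, RACE guarantees (2) with at most*
$$(1+O(\delta))\Gamma_{\max}+O_\delta(\Lambda+h_{\max})$$
*queries.*

Together, these theorems give on every graph
$$Q_{\rm na}=\Gamma_{\rm sum}\pm O\big(\sqrt{n\Gamma_{\rm sum}}\big)=\Theta\Big(\sum_i h_i\Big),\qquad Q_{\rm ad}=\Theta(\Gamma_{\max}+\Lambda).$$
Moreover, $Q_{\rm ad}=(1+o(1))\Gamma_{\max}$ whenever $\Lambda+h_{\max}=o(\Gamma_{\max})$.

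The learner also need not know which feature suits the labeling.

**Theorem 4.** *Run with parameter $\varepsilon/3$, VOTE$(t,u)$ makes $O(H)$ non-adaptive queries and satisfies $\mathbb Em\le(1+\varepsilon)\min(\Psi_{\rm out},\Psi_{\rm in})$ on every labeling. On every graph, any non-adaptive learner with this guarantee needs $\Omega(H)$ queries.*

## 6 Examples

**Removing the excess.** Let $\varepsilon=0$ and $W=\sum_id_i^{2/3}$. Along any sequence of graphs with $W/|V|\to\infty$,
$$Q_{\rm na}\sim\alpha^{2/3}W\approx0.487\,W,\qquad Q_{\rm ad}\sim\beta^{2/3}W\approx0.410\,W.$$

**Equal degrees.** Suppose all out-degrees equal $d$ and the budget is $k|V|$, where $1\ll k\ll d^{2/3}$. This range includes the budget of ALCLOG. The optimal worst-case ratio $\mathbb Em/\Psi$ is $1+(\alpha+o(1))/\sqrt k$ without adaptivity and $1+(\beta+o(1))/\sqrt k$ with it.

**Widely spread degrees.** Let $1/\varepsilon$ be an integer. For each $j=1,\dots,\varepsilon^{-2}$, take $N$ nodes of out-degree $\Delta_j=2^j\varepsilon^{-3}$, with $N$ large enough for such a graph to exist. Summing two geometric series gives, for every $A$,
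$$W_A\le\sum_j\min\{N\Delta_j^{2/3},\,D_A\Delta_j^{-1/3}\}=O(N^{1/3}D_A^{2/3}).$$
By (4), $\Gamma_{\max}=O(N/\varepsilon^2)=O(|V|)$. Hence
$$Q_{\rm na}=\Theta(|V|/\varepsilon^2),\qquad Q_{\rm ad}=\Theta(|V|\log(2/\varepsilon)).$$

## 7 Conclusion

For the irregularity measure of [1], the out-degrees determine the query complexity at every accuracy from a factor of two down to no excess. Adaptivity improves the leading constant when degrees are equal, and it can reduce the cost per node exponentially when they are not. Our results are theoretical, and the constants hidden in $O_\delta$ are large. The leading constant remains open for two features, and for adaptive learners when $\Lambda+h_{\max}$ is not negligible compared with $\Gamma_{\max}$.

## A Proofs

### A.1 Auxiliary lemmas

For odd $k$ and $0<p\le1/2$, put $\mu=1-2p$ and
$$e_k(p)=\mathbb P(\mathrm{Bin}(k,p)>k/2),\qquad\gamma_k=\sup_p\mu e_k(p)/p .$$

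**Lemma 1.** *We have $\gamma_k\le1/\sqrt k$, $\gamma_k=\alpha/\sqrt k+O(1/k)$ and $\gamma_k=\Omega(1/\sqrt k)$. For fixed $p$, the sequence $e_1,e_3,e_5,\dots$ is nonincreasing and convex.*

*Proof.* There are $2^{k-1}$ outcomes with more than $k/2$ successes, each of probability at most $p(p(1-p))^{(k-1)/2}$. Hence
$$\mu e_k/p\le\mu(1-\mu^2)^{(k-1)/2}.$$
The right side is maximized at $\mu^2=1/k$, so it is at most $1/\sqrt k$.

Let $k\ge64$ and $z=\mu\sqrt k$. For $z\ge4$, both $\sqrt k\,\mu e_k/p\le ze^{-z^2/3}$ and $2z\Phi(-z)$ are below $0.02<\alpha$. For $z\le4$, the Berry–Esseen theorem gives $e_k=\Phi(-z)+O(k^{-1/2})$ uniformly, and $1/p=2+O(k^{-1/2})$. This proves the expansion. The lower bound follows because every $\gamma_k$ is positive.

Finally,
$$e_{2j-1}-e_{2j+1}=\mu\binom{2j-1}{j}(p(1-p))^j,$$
which is nonnegative and nonincreasing in $j$. ∎

**Lemma 2.** *Among $d$ signs, let $\psi$ be in the minority. Sample an odd number $k\le d$ without replacement and predict their majority on the rest. The expected number of mistakes is at most $\psi(1+\gamma_k-(k-\sqrt k)/d)$.*

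*Proof.* Assume that $p=\psi/d>0$ and that the majority sign is $+1$. Let $S$ be the sample sum. The number of mistakes is the number of unsampled minority signs plus $(\mu d-S)\mathbf 1\{S<0\}$. Its mean is
$$\psi(1-k/d)+\mu d\,\mathbb P(S<0)+\mathbb E(-S)_+ .$$

Consider testing this population against its negation, with equal priors. Comparing hypergeometric likelihoods shows that the sample majority is an optimal test. A sample without replacement can simulate $k$ draws with replacement, so $\mathbb P(S<0)\le e_k(p)$. The second term is therefore at most $\psi\gamma_k$.

Sampling with replacement can only increase the expectation of a continuous convex function of the sum [11, Theorem 4]. With replacement, let $S'$ be the sum of the last $k-1$ draws. By symmetry among the draws,
$$\mathbb E(-S)_+=k\big(p\,\mathbb P(S'\le0)-(1-p)\mathbb P(S'\le-2)\big)\le kp\,\mathbb P(S'=0)\le p\sqrt k .$$
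The last step uses $\binom{2j}{j}4^{-j}\le(2j+1)^{-1/2}$. ∎

Define $a(z)=z(1-\tanh z)$, $g(z)=(\tanh z)/z$ with $g(0)=1$, and $I(u)=u\operatorname{artanh}u$. Let $z_*$ attain the maximum defining $\beta$. Write $u_*=\tanh z_*$, $a_*=a(z_*)$, $g_*=g(z_*)$ and $I_*=I(u_*)$. Then
$$\beta=a_*\sqrt{g_*}=(1-u_*)\sqrt{I_*}.$$
Both $a$ and $g$ take values in $[0,1]$.

**Lemma 3.** *We have $I_*<1/2$ and $g_*>3/4$. For all $u\in[0,1)$ and $z\ge0$,*
$$\frac{1-u}{1-u_*}\ge\frac32-\frac{I(u)}{2I_*},\qquad\qquad\frac{a(z)}{a_*}\le\frac32-\frac{g(z)}{2g_*}. \tag{5}$$

*Proof.* Stationarity gives $(1-u_*)I'(u_*)=2I_*$, that is, $(3u_*-1)z_*=u_*/(1+u_*)$. Since $z_*>u_*$, we get $(3u_*-1)(1+u_*)<1$. Thus $u_*<0.55$ and $z_*<0.62$, which gives both numerical bounds. The first inequality in (5) is the tangent inequality for the convex function $I$ at $u_*$.

For the second, put $F=a+\lambda g$ with $\lambda=a_*/(2g_*)<2/3$. Stationarity of $a\sqrt g$ gives $F'(z_*)=0$. On $[0,1]$,
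$$a''(z)=-2\operatorname{sech}^2z\,(1-z\tanh z)\le a''(1)<-0.19 .$$
Also $g(z)=\int_0^1\operatorname{sech}^2(sz)\,ds$ and $(\operatorname{sech}^2)''=4\operatorname{sech}^2-6\operatorname{sech}^4\le2/3$. Hence $g''\le2/9$, and $F$ is concave on $[0,1]$. Both $a$ and $g$ decrease on $[1,\infty)$. Therefore $F\le F(z_*)=3a_*/2$ everywhere. ∎

### A.2 Proof of Theorem 1

Consider a learner satisfying (2) with budget $Q$. On the all-positive labeling it must almost surely query an outgoing edge of each node. Otherwise, with positive probability, it errs either on that labeling or on the one that negates all edges leaving the missed node. Both have $\Psi=0$. In particular, $Q\ge n$.

**Part (a).** Fix a node $i$ and write $d=d_i$ and $\kappa=\kappa_\alpha(\{i\})$. Let $T\ge1$ be the number of its outgoing edges that are queried. Choose a fair sign $\sigma$, and label these $d$ edges independently, each with $-\sigma$ with probability $p$ and with $\sigma$ otherwise. Label all other edges $+1$. Then $\mathbb E\Psi\le dp$, and $T$ is independent of the labels.

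The least error probability for guessing $\sigma$ from $j$ labels is $e_j$ for odd $j$ and $e_{j-1}$ for even $j$. Let $\bar e$ interpolate $e_1,e_3,\dots$ linearly. Then
$$\mathbb Em\ge\mathbb E\big[(d-T)_+(p+\mu\bar e(T))\big].$$
Both factors are nonnegative, nonincreasing and convex in $T$, so their product is too. Let $k$ be the least odd integer with $k\ge\mathbb ET$. Jensen's inequality and (2) give $(1+\varepsilon)dp\ge(d-k)_+(p+\mu e_k)$. Taking the supremum over $p$ yields $1+\varepsilon\ge(1-k/d)(1+\gamma_k)$, and so
$$\gamma_k\le\varepsilon+(k+\sqrt k)/d. \tag{6}$$
By Lemma 1, this forces $k=\Omega(h_i)=\Omega(\kappa)$. Since $\mathbb ET\ge\max(1,k-2)$, summing over nodes gives $Q=\Omega(\Gamma_{\rm sum})$.

Let $f(x)=\alpha/\sqrt x-x/d-\varepsilon$, whose root is $\kappa$. If $k<\kappa$, then (6) and Lemma 1 give
$$\frac{\kappa-k}{\sqrt\kappa}\Big(\frac{\alpha}{2\kappa}+\frac{\sqrt\kappa}{d}\Big)\le f(k)=O\Big(\frac1\kappa+\frac{\sqrt\kappa}{d}\Big).$$
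Thus $\mathbb ET\ge\kappa-O(\sqrt\kappa)$ in all cases. Sum over nodes and apply Cauchy–Schwarz.

**Part (b), leading term.** Let $A$ attain $\Gamma=\Gamma_{\max}$ and put $\eta=\sqrt{n/\Gamma}$. We may assume $\eta<1/4$. For $i\in A$, set $k_i=\Gamma d_i^{2/3}/W_A$, and let $A'=\{i\in A:k_i\ge1/\eta\}$. Then
$$\sum_{i\in A'}k_i\ge\Gamma-n/\eta=(1-\eta)\Gamma .$$

Give each $i\in A'$ an independent fair sign $\sigma_i$. Label its outgoing edges independently with mean $\sigma_i\nu_i$, where $\nu_i=\sqrt{I_*/k_i}$. Label all other edges $+1$. Since $\nu_i^2\le\eta/2$,
$$\theta_i:=\operatorname{artanh}\nu_i\le\nu_i/(1-\nu_i^2)\le(1+\eta)\nu_i .$$

Suppose the learner queries $T_i$ distinct edges at $i$, with sum $S_i$. The likelihood of the transcript factorizes over nodes, so the posterior mean of $\sigma_i$ is $\tanh(\theta_iS_i)$. Let $u_i$ be its absolute value. Each unqueried edge at $i$ is mispredicted with conditional probability at least $(1-\nu_iu_i)/2$. Also $2\mathbb E\Psi\le\sum_{A'}d_i(1-\nu_i)$. Hence (2) implies
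$$\sum_{i\in A'}d_i\nu_i\,\mathbb E(1-u_i)\le Q+\varepsilon D_A. \tag{7}$$
Wald's identity gives
$$\mathbb EI(u_i)=\theta_i\mathbb E[\sigma_iS_i]=\theta_i\nu_i\mathbb ET_i\le(1+\eta)I_*\mathbb ET_i/k_i .$$
Put $\omega=\beta(W_A/\Gamma)^{3/2}$. Then $d_i\nu_i(1-u_*)=\omega k_i$, and (3) says that $\varepsilon D_A=(\omega-1)\Gamma$. Substituting the first inequality of (5) into (7) gives
$$\tfrac\omega2\big(3(1-\eta)\Gamma-(1+\eta)Q\big)\le Q+(\omega-1)\Gamma .$$
It follows that $(1-3\eta)(1+\omega/2)\Gamma\le(1+\eta)(1+\omega/2)Q$, so $Q\ge(1-4\eta)\Gamma$. Together with $Q\ge n$, this also gives $Q=\Omega(\Gamma_{\max})$.

**Part (b), logarithmic term.** The set $L=\{i:d_i\le\varepsilon^{-3}\}$ satisfies $\varepsilon D_L\le W_L$. By (4), its contribution to $\Lambda$ is at most $W_L=O(\Gamma_{\max})=O(Q)$.

Suppose there are $N\ge1$ nodes outside $L$, and put $w=\varepsilon^{-3}/2$. Make each of them *noisy* independently with probability $w/d_i\le1/2$. The edges leaving a noisy node are independently negative with probability $2/3$. All other edges are positive. Thus $\mathbb E\Psi\le Nw/3$.

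Call $i$ *detected* if a negative outgoing label is observed there. An unqueried edge at a detected node is mispredicted with conditional probability at least $1/3$. At an undetected node, the posterior probability of being noisy is at most $1/2$, and the error probability is at least two thirds of it. Therefore
$$\mathbb Em\ge\frac w3\sum_{i\notin L}\big(1+\mathbb P(i\text{ undetected}\mid i\text{ noisy})\big)-Q .$$
By a change of measure, the probability in this sum equals $\mathbb E[3^{-T_i}\mid i\text{ not noisy}]$. Moreover, $\sum_{i\notin L}\mathbb E[T_i\mid i\text{ not noisy}]\le2Q$. Jensen's inequality and (2) now give
$$3^{-2Q/N}\le\varepsilon+6\varepsilon^3Q/N .$$
So either $Q\ge N/\varepsilon$ or $3^{-2Q/N}\le7\varepsilon$. Since also $Q\ge N$, both cases imply $Q=\Omega(N\log(2/\varepsilon^2))$. This covers the rest of $\Lambda$. ∎

### A.3 Proof of Theorem 2

The mistake bound follows from Lemmas 1 and 2.

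Fix a node, and define $d$, $\kappa$ and $f$ as in the proof of Theorem 1(a). Let $k$ be the least odd integer with $k-K\sqrt k\ge\kappa$, where $K$ is a large absolute constant. Since $\kappa=\Omega(1)$, we have $k=\kappa+O(\sqrt\kappa)$. Also
$$f(k)\le-(k-\kappa)\Big(\frac{\alpha}{2k^{3/2}}+\frac1d\Big)\le-K\Big(\frac{\alpha}{2k}+\frac{\sqrt k}{d}\Big).$$
By Lemma 1, this gives $\gamma_k-(k-\sqrt k)/d\le\varepsilon$, which proves (2). Cauchy–Schwarz gives the total budget. ∎

### A.4 Proof of Theorem 3

The number of queries is at most
$$(32/\delta^5)^3n+\sum_is_i+(\delta q+n)+q+B^2,$$
which has the stated form. It remains to prove (2).

Ignore the nodes that are queried completely at the start. By symmetry, assume that every majority sign is $+1$, and call a node *wrong* if RACE predicts $-1$ there. Let $M_i$ be the smaller of the numbers of distinct positive and distinct negative edges queried at $i$. Then
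$$m\le\sum_i\big(\psi_i-M_i+d_i\mu_i\mathbf 1\{i\text{ wrong}\}\big).$$
So it suffices to show
$$\sum_id_i\mu_i\,\mathbb P(i\text{ wrong})\le\sum_i(\mathbb EM_i+\varepsilon\psi_i). \tag{8}$$

**Random walk estimates.** A node in $A$ has $\mu<1$, so put $\theta=\operatorname{artanh}\mu$. Negating a path of draws with sum $S$ multiplies its probability by $e^{-2\theta S}$. Thus, given the absolute values of all partial sums, the vote is wrong with probability $(1-\tanh(\theta|S|))/2$.

Let $\tau_i(b)$ be the time at which an unstopped walk at $i$ first reaches $\pm b$. Define
$$x_i(b)=d_i\mu_i(1-\tanh(\theta_ib)),\qquad c_i(b)=\mathbb E\tau_i(b)=b\tanh(\theta_ib)/\mu_i .$$
The last equality is Wald's identity, and $c_i(b)=b^2$ when $\mu_i=0$. Always $b\le c_i(b)\le b^2$. We also have
$$x_i(b)\le(d_i/b)\,a(\mu_ib),\qquad c_i(b)\le b^2g(\mu_ib)+2b. \tag{9}$$
The first bound uses $\theta\ge\mu$. The second uses $\tanh(\theta b)-\tanh(\mu b)\le2\mu$. This is trivial for $\mu\ge1/2$, and otherwise follows from concavity of $\tanh$ and $\theta/\mu\le1/(1-\mu^2)$.

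Inside $(-b,b)$, the process $(S+b)^2$ has drift at least $1$. So the expected exit time from any starting point is at most $4b^2$. Since $T^2\le2\sum_{0\le j<T}(T-j)$, any stopping time $T$ bounded by the exit time satisfies
$$\mathbb ET\le4b^2,\qquad\mathbb ET^2\le8b^2\,\mathbb ET. \tag{10}$$
This remains true when the stopping rule also uses the independent draws at other nodes.

Finally, by Hoeffding's inequality, a vote of a fixed number $r$ of draws satisfies
$$2d\mu\,\mathbb P(\text{wrong})\le2d\mu e^{-\mu^2r/2}\le2d/\sqrt r. \tag{11}$$

**Lemma 4.** *Let $T_i$ be the number of race draws at $i$. Conditionally on $A$,*
$$2\sum_{i\in A}d_i\mu_i\,\mathbb P(i\text{ wrong})\le\sum_{i\in A}Y_i,\qquad Y_i:=(1-5\delta)(\mathbb ET_i+\varepsilon d_i)-1/\delta .$$

*Proof.* Assume $A\ne\emptyset$, and write $D=D_A$, $W=W_A$ and $T=\sum_{i\in A}T_i$. By (3) and the choice of $q$,
$$\beta W^{3/2}/\sqrt q\le(1+50\delta)^{-1/2}(q+\varepsilon D). \tag{12}$$

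Take the longest prefix of the task list whose expected cost, without the budget limit, is at most $(1-\delta)q$. Let $(i,b_i)$ be its last task at $i$. The tasks $(i,1)$ come first and cost one draw each, so every $b_i\ge1$. Put
$$Z=\sum_{i\in A}\tau_i(b_i),\qquad C=\mathbb EZ=\sum_{i\in A}c_i(b_i).$$
By independence and (10), $\operatorname{Var}Z\le8B^2C\le\delta^4qC$. Since $q-C\ge\delta q$, we get $\mathbb P(Z>q)\le\delta^2C/q$ and $\mathbb E(Z-q)_+\le\delta^3C$. As $T\ge\min(Z,q)$,
$$\mathbb ET\ge(1-\delta)C. \tag{13}$$

The race schedule depends only on absolute partial sums. Condition on those observed and on all $|R_i|$. The signs of $R_i$ and $S_i$ are then independent, with the error probabilities computed above. So an uninterrupted node is wrong with probability
$$\tfrac12\big(1-\tanh(\theta_i\max\{|R_i|,|S_i|\})\big).$$
The fair tie-break makes this valid also when $|R_i|=|S_i|$. If $Z\le q$, every uninterrupted node has $|S_i|\ge b_i$. Since the reserve is independent of $Z$, the left side of the lemma is at most
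$$X_{\rm int}+\mathbb P(Z>q)\sum_{i\in A}\mathbb Ex_i(|R_i|)+\sum_{b_i=B_i}x_i(b_i)+\sum_{b_i<B_i}x_i(b_i),$$
where $X_{\rm int}$ is the contribution of the interrupted node. We bound these four terms in turn.

*The interrupted node.* By (11) and (1), an interrupted node $i$ contributes at most $2d_i/B_i\le2\delta^2(\varepsilon d_i+h_i)$. An interruption implies $T=q\ge h_i$. Thus $X_{\rm int}\le2\delta^2(\mathbb ET+\varepsilon D)$.

*The reserve.* By (11), $\sum_i\mathbb Ex_i(|R_i|)\le2W^{3/2}/\sqrt{\delta q}$. Using (12), $\beta>1/4$ and $C\le q$, the second term is at most $8\delta(C+\varepsilon D)$.

*Nodes with $b_i=B_i$.* If $h_i=\varepsilon^{-2}$, then $x_i(B_i)\le d_i/B_i\le\delta^2\varepsilon d_i$. Otherwise $B_i^3\ge d_i/\delta^6$. We may assume $\mu_i>0$, and with $z=\theta_iB_i$,
$$\frac{x_i(B_i)}{c_i(B_i)}\le\frac{d_i}{B_i^3}\cdot\frac{2z^2}{e^{2z}-1}\le\delta^6 .$$
So the third term is at most $\delta(C+\varepsilon D)$.

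*Nodes with $b_i<B_i$.* If there are any, the prefix is not the whole list, and
$$C\ge(1-\delta)q-B^2\ge(1-2\delta)q .$$
Let $\ell>0$ be the sorting key of the first omitted task, and put $v_i=\ell d_i^{1/3}$. Every node has $b_i\le v_i+1$, and those with $b_i<B_i$ have $b_i\ge v_i$. Thus $b_i'=\max(b_i,\lceil v_i\rceil)$ lies in $[v_i,v_i+1]$, and it equals $b_i$ whenever $b_i<B_i$.

With $z_i=\mu_ib_i'$, (9) gives
$$x_i(b_i')\le\frac{d_i^{2/3}}{\ell}a(z_i),\qquad c_i(b_i)\le c_i(b_i')\le v_i^2g(z_i)+4v_i+3\le v_i^2(g(z_i)+\delta)+\frac7\delta .$$
Put $C'=C-7|A|/\delta\ge(1-3\delta)q$. Apply the second inequality of (5) and sum over all of $A$:
$$\sum_{b_i<B_i}x_i(b_i)\le\sum_{i\in A}x_i(b_i')\le a_*\Big(\frac{3(1+\delta)W}{2\ell}-\frac{C'}{2g_*\ell^3}\Big)\le\frac{\beta((1+\delta)W)^{3/2}}{\sqrt{C'}} .$$
The last step maximizes over $\ell>0$. By (12), the fourth term is therefore at most
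$$\frac{(1+\delta)^{3/2}\,(C+\varepsilon D)}{(1-2\delta)\sqrt{(1-3\delta)(1+50\delta)}}=(1-20\delta+O(\delta^2))(C+\varepsilon D).$$

Lastly, $|A|/\delta\le\delta C$. This follows from $C\ge(1-2\delta)q$ if a task is omitted, and from $C\ge\sum_{i\in A}B_i$ otherwise. By (13), the four terms and $|A|/\delta$ together are at most
$$(1-9\delta+O(\delta^2))(\mathbb ET+\varepsilon D).$$
For small $\delta$, this proves the lemma. ∎

We now deduce (8). At nearly balanced nodes, about half of the race draws remove a mistake. Other nodes rarely survive screening.

**Nearly balanced nodes.** Condition on $A$, and let $i\in A$ have $\mu_i\le2\delta$. The degree cutoff ensures that $4B_i^2\le\delta d_i/2$. By (10), the expected number of race draws that repeat an earlier race edge is at most $\mathbb ET_i^2/(2d_i)\le\delta\,\mathbb ET_i/2$. Wald's identities give
$$\mathbb E|S_i|\le\mu_i\mathbb ET_i+\sqrt{\mathbb ET_i}\le3\delta\,\mathbb ET_i+1/\delta .$$
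Each sign is drawn at least $(T_i-|S_i|)/2$ times, so $2\mathbb EM_i\ge(1-4\delta)\mathbb ET_i-1/\delta$. Since $2\psi_i\ge(1-2\delta)d_i$, we obtain
$$Y_i\le2(1-\delta)\big(\mathbb E[M_i\mid A]+\varepsilon\psi_i\big). \tag{14}$$
At every other node of $A$, (10) gives $Y_i\le4B_i^2+d_i\le2d_i$.

**Screening errors.** Let $\mathcal E_i$ be the event that the screening sum is at most $\min(\delta,\mu_i-\delta)s_i$. It contains the event that screening decides wrongly. When $\mu_i>2\delta$, it also contains the disjoint event $\{i\in A\}$. Lemma 4 and (14) therefore give
$$\sum_id_i\mu_i\,\mathbb P(i\text{ wrong})\le\sum_i\Big((1-\delta)(\mathbb EM_i+\varepsilon\psi_i)+d_i\mathbb P(\mathcal E_i)\Big). \tag{15}$$
On $\mathcal E_i$, at least a quarter of the screening draws are negative. By exchangeability, and Hoeffding's inequality for the remaining $s_i-1$ draws,
$$\mathbb P(\mathcal E_i)\le4p_i\,\mathbb P(\mathcal E_i\mid\text{first draw negative})\le4p_ie^{-\delta^2s_i/8}\le\delta p_ih_i^{-3/2}.$$
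By (1), $d_i\mathbb P(\mathcal E_i)\le\delta(\varepsilon\psi_i+p_i)$. The first two screening draws differ with probability $2p_i(1-p_i)\ge p_i$, so $\mathbb EM_i\ge p_i$. Substituting in (15) proves (8). ∎

### A.5 Proof of Theorem 4

The lower bound is Theorem 1(a), applied to $G$ and to its reversal. For the upper bound, it suffices to prove a ratio of $(1+\varepsilon)^2$ with parameter $\varepsilon$. Indeed, $(1+\varepsilon/3)^2\le1+\varepsilon$, and dividing $\varepsilon$ by $3$ multiplies $H$ by at most $9$.

If packing puts $e$ in forest $r$, its endpoints were already connected in each earlier forest. Hence **every cut containing $e$ contains at least $r-1$ earlier edges.** In particular, both endpoints of $e$ have degree at least $r$, and the first edge of any cut enters the first forest.

**Queries.** Step 1 selects at most $300H$ edges. Each endpoint of a heavy edge contributes $\varepsilon^{-2}$ to $H$, so step 2 selects at most $19H$. Step 3 selects at most $H$, and the two runs of VOTE select $O(H)$. No selection depends on a label.

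**Mistakes.** Condition on the two runs of VOTE. They assign a sign to each vertex of $G'$, and $\mathcal C$ is the cut between the two signs. If it is nonempty, write $d=|\mathcal C|$ and $h=h(d)$. Then $k\le18h$, and $h\le H$ by subadditivity of $h(\cdot)$.

We claim that $J$ is fully queried except with probability $1/(4h)$. Its heavy edges are always selected in step 2, by the cut property. Each light edge of $\mathcal C$ has $r_e\le d$, so its threshold in step 1 is at least $100h/d$. Thus only two events can cause failure.

* We have $100h<d$, and fewer than $k$ priorities in $\mathcal C$ are below $100h/d$. By Chebyshev's inequality, this has probability at most $100h/(82h)^2\le1/(8h)$.
* Step 1 exceeds its limit. Forest $r$ has at most as many edges as there are vertices of degree at least $r$. So the mean number of candidates is at most
$$100\sum_v\ \sum_{r\le\min(\deg v,\,\varepsilon^{-3})}r^{-1/3}\le150H.$$
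By Chebyshev's inequality, the limit is exceeded with probability at most $1/(150H)\le1/(8h)$.

Mark each edge of $\mathcal C$ by the predictor that is correct on it. The minority count $\psi$ of these marks is the smaller of the two predictors' error counts on $\mathcal C$. The fallback uses a uniform edge of $\mathcal C$ that is independent of the priorities. By Lemma 2, it makes at most $2\psi$ expected mistakes, so failures contribute at most $\psi/(2h)$.

If $k\ge d$, there are no other mistakes on $\mathcal C$. Otherwise $J$ is a uniform $k$-subset of $\mathcal C$, and the mistakes made without failure are at most those of always voting on $J$. By Lemma 2 and (1), the expected total on $\mathcal C$ is at most
$$\psi\Big(1+\frac1{4\sqrt h}-\frac hd+\frac1{2h}\Big)\le(1+\varepsilon)\psi .$$

Outside $\mathcal C$, the two predictors make the same mistakes on $G'$. Let $m_{\rm out}$ and $m_{\rm in}$ be the mistake counts of the two runs of VOTE. Theorem 2 now gives
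$$\mathbb Em\le(1+\varepsilon)\,\mathbb E\min(m_{\rm out},m_{\rm in})\le(1+\varepsilon)^2\min(\Psi_{\rm out},\Psi_{\rm in}).\qquad∎$$
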